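\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Serial tail dependence forces heavy tails in volatility models with continuous innovations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In GARCH models, heavy tails and clustered extremes are both derived from the volatility recursion. We show that the second property forces the first, however volatility is generated. If a stationary series is the product of a volatility and a continuous innovation independent of that volatility and of the past, then tail dependence of its absolute values at one lag implies a power-law lower bound for their marginal tail. Sharp results are obtained under a log-concavity condition on the logarithm of the absolute innovation. They cover Gaussian and Student innovations, and also every stationary process whose forecast densities are unimodal about a fixed point. We find the best exponent for a given tail dependence coefficient and show that an ARCH(1) process attains it. For copula processes with a tail measure, we characterize exactly which tail indices, below the moment bound of the innovations, can accompany that measure. These indices obey a Kolmogorov--Szeg\H{o} prediction bound, which power GARCH(1,1) processes attain.
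\end{abstract}

\section{Introduction}

This paper determines how the serial dependence of a volatile time series restricts its marginal distribution. We have two objectives. The first is to show that, in conditionally heteroscedastic models with continuous innovations, a tendency for extreme returns to follow one another makes the tails at least as heavy as a power law. The second is to identify the power laws that can accompany a given extremal dependence structure.

The question comes from McNeil (2021), who builds return series from a marginal distribution, a v-transform and a copula process for a volatility proxy. His motivation is that GARCH-type models tie the margin to the dynamics, so that some combinations of the two may be out of their reach. He finds that Bitcoin returns favour Weibull tails, suggests that the proxy should be given upper tail dependence, and notices that the forecast densities of his model can be bimodal. These observations turn out to be connected. The first two features together exclude forecasts that are unimodal about a fixed point, and they exclude all models of the form~\eqref{eq:model} below with continuous innovations.

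Let $(X_t)_{t\in\Z}$ be strictly stationary and let the volatility proxy $Y_t=|X_t-\mu|$ have a continuous distribution function (cdf) $F$, with $\bar F=1-F$. The variables $V_t=F(Y_t)$ form its \textit{copula process}. The tail dependence coefficient at lag $k\ge1$ is $\lambda_k=\lim_{v\uparrow1}\P(V_k>v\mid V_0>v)$, when the limit exists. We say that the \textit{tail index} is $p$ if $\bar F$ is regularly varying with index $-p$. The usual GARCH-type and stochastic volatility models take the form
\begin{equation}\label{eq:model}
X_t=\mu+\sigma_tZ_t,\qquad \sigma_t>0,\qquad Z_t\text{ independent of }(\sigma_t,X_{t-1},X_{t-2},\ldots),
\end{equation}
with identically distributed innovations $Z_t$. We assume no recursion for $(\sigma_t)$ and no mixing condition.

Our sharp results require that $|Z_t|$ can be arbitrarily small and that $\ln|Z_t|$ has a log-concave density. They apply to a class that is wider than~\eqref{eq:model} and contains all processes with forecast densities unimodal about $\mu$. The main result, Theorem~\ref{thm:main}, concerns copula processes whose joint upper tails have limits. It extracts from these limits a critical index $\alpha$, and shows that every process in the class with those limits satisfies
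\[
\liminf_{x\to\infty}\bar F(xy)/\bar F(x)\ge y^{-\alpha},\qquad y>1.
\]
No regularity of $\bar F$ is assumed, and $\alpha$ is finite as soon as one $\lambda_k$ is positive. Conversely, every tail index $p\in(0,\alpha]$ with $\E|Z_t|^p<\infty$ occurs. A companion criterion settles the same question for~\eqref{eq:model} itself.

We also obtain explicit inequalities. For example, a process with tail index $p$ and forecast densities unimodal about $\mu$ must satisfy
\begin{equation}\label{eq:headline}
\lambda_k\le 1-p(1+p)^{-1-1/p}\qquad\text{and}\qquad p\le\frac{2\varsigma}{1-\varsigma},
\end{equation}
whenever the relevant tail limits exist. Here $\varsigma^2$ is a linear prediction error computed from the tails of the copulas at all lags. An ARCH(1) process gives equality in the first bound, and a family of power GARCH(1,1) processes gives equality in the second.

Earlier work on the extremes of volatility models starts from assumptions on the volatility. The theory of Kesten (1973) and Goldie (1991) yields power tails and clustering for GARCH processes; see Mikosch and St\u{a}ric\u{a} (2000) and Basrak et al.\ (2002). Breidt and Davis (1998) show that extremes do not cluster in the lognormal stochastic volatility model. Mikosch and Rezapour (2013) obtain clustering from regularly varying volatility, and Janssen and Drees (2016) obtain every degree of positive residual tail dependence from heavy-tailed volatility. The copulas of first-order GARCH-type models are analysed by Dias et al.\ (2024).

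The closest results concern random vectors with a common random scale. For elliptical distributions, Hult and Lindskog (2002) and Schmidt (2002) link tail dependence to regular variation of the radial variable, and Schmidt shows that a weak form of regular variation is necessary. Engelke et al.\ (2019) compute tail dependence coefficients for general random scale constructions whose components belong to specified tail classes. We start instead from the dependence, allow each scale to respond arbitrarily to the past, and determine which tails are possible.

Section~\ref{sec:motivating} examines a model in which the restriction can be computed by hand. Section~\ref{sec:class} defines the general class and characterizes the margins that are compatible with a given copula process. Section~\ref{sec:onelag} gives the bounds that use a single lag and Section~\ref{sec:alllags} treats all lags together. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{sec:proofs} contains the proofs.

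\section{A motivating model}\label{sec:motivating}

Let $(V_t)$ be the stationary Markov chain generated by the survival Clayton copula with parameter $\theta>0$, so that
\begin{equation}\label{eq:clayton}
\P(V_t>v\mid V_{t-1}=u)=\Big(1+(1-u)^\theta\big((1-v)^{-\theta}-1\big)\Big)^{-1-1/\theta}
\end{equation}
and $\lambda_1=2^{-1/\theta}$. Choose a continuous cdf $F$ on $(0,\infty)$, put $Y_t=F^{-1}(V_t)$ and attach independent fair signs to obtain $(X_t)$. This is McNeil's construction with the symmetric v-transform. It gives a stationary process for every $F$, but the choice of $F$ affects the shape of the forecasts.

\begin{proposition}\label{prop:clayton}
The conditional distribution of $X_t$ given the past is almost surely unimodal if and only if $\bar F^{-\theta}$ is finite and concave on $[0,\infty)$. In that case $\bar F(x)\ge cx^{-1/\theta}$ for some $c>0$ and all $x\ge1$.
\end{proposition}

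A Weibull or lognormal margin therefore produces forecasts that fail to be unimodal with positive probability. The boundary case is $\bar F(x)=(1+x)^{-1/\theta}$, for which~\eqref{eq:clayton} reduces to
\[
Y_t=(1+Y_{t-1})\eps_t,\qquad \P(\eps_t>x)=(1+x)^{-1-1/\theta},
\]
with iid $(\eps_t)$. Thus the copula has a lightest margin with unimodal forecasts, this margin has a power tail, and the resulting process is of ARCH type. Each of these facts has a general counterpart.

\section{Volatility processes}\label{sec:class}

\subsection{A class of forecast distributions}

We fix a reference variable $\eps>0$ with cdf $G$, which plays the part of $|Z_t|$. Except in Proposition~\ref{prop:general}, we assume that
\begin{equation}\label{eq:G}
\ln\eps\text{ has a log-concave density }g\text{ that is positive on }(-\infty,\ln\omega),
\end{equation}
where $\omega\le\infty$ is the upper endpoint of $G$. The absolute values of Gaussian, Student t and generalized error variables satisfy~\eqref{eq:G}, as does a standard uniform variable. The quantile function $q=G^{-1}$ maps $[0,1]$ continuously onto $[0,\omega]$. We write $m_p=\E\eps^p$ and $p_G=\sup\{p:m_p<\infty\}\in(0,\infty]$, and for $0\le p<p_G$ we put
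\[
\Lambda(p)=\E\min(1,\eps^p/m_p),\qquad \rho(p)=m_{p/2}^2/m_p .
\]

Let $\cM$ be the class of distributions of $\sigma\eps$, where $\sigma\ge0$ is independent of $\eps$. Let $\cS$ be the class of cdfs $H$ on $[0,\infty)$ for which $q(H(x))/x$ is non-increasing in $x>0$, infinite values being allowed. These are the distributions that are at least as heavy-tailed as $G$ in the star order. The following properties are essentially classical; see Lewis and Thompson (1981) and Shaked and Shanthikumar (2007).

\begin{lemma}\label{lem:class}
Let $D_y(u)=\bar G(y\,q(1-u))$.
\begin{enumerate}
\item Each of the following is equivalent to $H\in\cS$: (a) $\bar H(xy)\ge D_y(\bar H(x))$ for all $x>0$ and $y\ge1$; (b) $H^{-1}/q$ is non-decreasing on $(0,1)$.
\item $\cM$ and $\cS$ are closed under rescaling, mixing and weak limits, and $\cM\subset\cS$.
\item If $Y\sim H\in\cS$, $p>0$ and $0<\E Y^p<\infty$, then $p<p_G$ and $(\E Y^{p/2})^2\le\rho(p)\,\E Y^p$.
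\end{enumerate}
\end{lemma}

\begin{definition}[$G$-volatility process]
Let $(Y_t)$ be a positive, strictly stationary process with continuous marginal cdf, and let $\cF_t=\sigma(Y_s:s\le t)$. It is a \textit{$G$-volatility process} if the forecast cdf $H_t=\P(Y_t\le\cdot\mid\cF_{t-1})$ lies in $\cS$ almost surely. It is \textit{multiplicative} if $H_t$ lies in $\cM$ almost surely.
\end{definition}

The proxy of a model~\eqref{eq:model} with $|Z_t|\sim G$ is multiplicative. The volatility may be observation-driven or latent, and may respond asymmetrically to past returns. By Khinchine's theorem, a distribution on $[0,\infty)$ has a concave cdf exactly when it is a scale mixture of uniform distributions (Dharmadhikari and Joag-Dev, 1988). Hence any stationary process with forecast densities unimodal about $\mu$ has a multiplicative proxy with $G$ uniform, even if the shape of those densities changes over time.

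\subsection{Characterizing the compatible margins}

Let $(V_t)$ be a stationary copula process. Suppose that the conditional cdf $C$ of $V_0$ given the past has a density $c$. Both are random functions. Put $I(u)=g(\ln q(u))$ and
\[
\kappa(v)=\operatorname{ess\,sup}\frac{c(v)}{I(C(v))},\qquad 0<v<1,
\]
where the supremum is over the past and the ratio is taken to be zero if $C(v)\in\{0,1\}$.

\begin{theorem}\label{thm:margin}
Let $F$ be a continuous cdf on $(0,\infty)$ and let $Y_t=F^{-1}(V_t)$.
\begin{enumerate}
\item $(Y_t)$ is a $G$-volatility process if and only if
\begin{equation}\label{eq:margin}
\frac{F^{-1}(v')}{F^{-1}(v)}\ge\exp\int_v^{v'}\kappa(u)\,\rd u,\qquad 0<v<v'<1.
\end{equation}
\item If $Y_t=\sigma_t\eps_t$, where $\sigma_t$ is $\cF_{t-1}$-measurable and $\eps_t\sim G$ is independent of $\cF_{t-1}$, then the density $c$ necessarily exists and equality holds in~\eqref{eq:margin}.
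\end{enumerate}
\end{theorem}

For a GARCH-type model driven by past absolute returns, the copula process and $G$ thus determine the margin up to scale. This is a form of the identification of transformation models in Ridder (1990) and Horowitz (1996). Part (1) adds that every other $G$-volatility process with the same copulas has a margin that is at least as heavy-tailed in the star order.

There may be no compatible margin. For a Gaussian ARMA copula process with innovation standard deviation $s<1$, the conditional mean of $\Phi^{-1}(V_0)$ has full support. Taking $G$ uniform gives $I(u)=u$ and
\[
\kappa(v)=\frac{1}{s\,\phi(\Phi^{-1}(v))}\sup_{x\in\mathbb R}\frac{\phi(x)}{\Phi(x)}=\infty .
\]
No choice of symmetric margin can therefore make the forecasts of a serially dependent, symmetric VT-ARMA process almost surely unimodal.

\section{Tail dependence at a single lag}\label{sec:onelag}

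\subsection{Asymptotic dependence}

The qualitative conclusion does not need log-concavity.

\begin{proposition}\label{prop:general}
Let $(X_t)$ be a strictly stationary process of the form~\eqref{eq:model}, where $Z_t$ has a continuous cdf. If $\lambda_k>0$ for some $k$, then $\bar F(x)\ge x^{-p}$ for some $p<\infty$ and all large $x$.
\end{proposition}

Continuity cannot simply be dropped, since the process of Section~\ref{sec:motivating} has the form~\eqref{eq:model} with $Z_t=\pm1$ for every $F$. To find the best exponent we return to assumption~\eqref{eq:G}.

\begin{lemma}\label{lem:functions}
$\Lambda$ and $\rho$ are continuous and strictly decreasing on $[0,p_G)$. They equal one at zero and tend to zero as $p\uparrow p_G$.
\end{lemma}

\begin{theorem}\label{thm:lambda}
Let $0<\lambda<1$ and $\alpha=\Lambda^{-1}(\lambda)$.
\begin{enumerate}
\item Let $(Y_t)$ be a $G$-volatility process and let $x_0>0$. Suppose that for every $x\ge x_0$ there is a lag $k\ge1$ with $\P(Y_0>x,Y_k>x)\ge\lambda\bar F(x)$. Then
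\[
\bar F(xy)\ge c\,y^{-\alpha}\bar F(x),\qquad x\ge x_0,\ y\ge1,
\]
where $c>0$ depends only on $G$ and $\lambda$.
\item The exponent cannot be reduced. For every $p\in(0,p_G)$, the stationary ARCH(1) process $Y_t=(1+m_p^{-1/p}Y_{t-1})\eps_t$, with iid $\eps_t\sim G$, has tail index $p$ and $\lambda_1=\Lambda(p)$.
\end{enumerate}
\end{theorem}

The quantity $\Lambda(p)$ is the tail dependence coefficient of $(\sigma,\sigma\eps)$ when $\sigma$ has tail index $p$ (Engelke et al., 2019, Proposition 1). Theorem~\ref{thm:lambda} shows that neither irregular tails nor more elaborate dynamics can improve on it. The proof constructs a non-decreasing function that is comparable to $x^\alpha\bar F(x)$.

For uniform $G$ we have $\Lambda(p)=1-p(1+p)^{-1-1/p}$, which gives the first bound in~\eqref{eq:headline}. Table~\ref{tab} lists some values. With Gaussian innovations, for instance, a tail dependence coefficient of $0.31$ at any lag implies an infinite fourth moment.

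\begin{table}[ht]
\centering
\begin{tabular}{llrrrr}
\toprule
 & & $p=2$ & $p=4$ & $p=6$ & $p=8$\\
\midrule
Gaussian innovations & $\Lambda(p)$ & 0.516 & 0.303 & 0.187 & 0.118\\
 & $\rho(p)$ & 0.637 & 0.333 & 0.170 & 0.086\\
Unimodal forecasts ($G$ uniform) & $\Lambda(p)$ & 0.615 & 0.465 & 0.380 & 0.325\\
 & $\rho(p)$ & 0.750 & 0.556 & 0.438 & 0.360\\
\bottomrule
\end{tabular}
\caption{\label{tab}The largest values of $\lambda_k$ and of $1-\varsigma^2$ (Section~\ref{sec:szego}) that are compatible with tail index $p$ are $\Lambda(p)$ and $\rho(p)$, respectively.}
\end{table}

\subsection{Asymptotic independence}

When $\lambda_k=0$, the remaining dependence is measured by the coefficient $\eta$ of Ledford and Tawn (1996). It also restricts the margin. The function $d(1-d)^{1/d-1}=\max_{t\ge1}(t^d-1)/t$ increases strictly from 0 to 1 on $(0,1)$. Hence each $\eta\in(1/2,1)$ determines a unique $d\in(0,1)$ with
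\[
d(1-d)^{1/d-1}=1/\eta-1 .
\]

\begin{theorem}\label{thm:eta}
Suppose that $-\ln\bar G(x)\sim cx^\beta$ as $x\to\infty$, where $c,\beta>0$, and let $1/2<\eta<1$. If a $G$-volatility process satisfies
\begin{equation}\label{eq:eta}
\P(Y_0>x,Y_k>x)\ge\bar F(x)^{1/\eta+o(1)},\qquad x\to\infty,
\end{equation}
for some $k\ge1$, then $\bar F(x)\ge\exp(-x^{\beta d+o(1)})$. Moreover, there is a multiplicative Markov process that satisfies~\eqref{eq:eta} with $k=1$ and has $-\ln\bar F(x)\sim(c/d)x^{\beta d}$.
\end{theorem}

For example, a model with Gaussian innovations and a Laplace margin has $\eta\le4/5$ at every lag.

\section{Tail dependence at all lags}\label{sec:alllags}

\subsection{Characterizing the attainable tail indices}

Let $R_t=1/(1-V_t)$, and suppose that the finite-dimensional distributions of $R=(R_t)$ are regularly varying. This is a condition on the copulas alone. There is then a unique measure $\nu$ on sequences $r\in[0,\infty)^\Z$, with no mass at the zero sequence, such that
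\begin{equation}\label{eq:nu}
\lim_{s\to\infty}s\,\P(R/s\in B)=\nu(B)
\end{equation}
whenever the Borel set $B$ depends on finitely many coordinates, is bounded away from zero in those coordinates and has a $\nu$-null boundary. We call $\nu$ the \textit{tail measure} of the copula process. It is shift-invariant and satisfies $\nu(aB)=\nu(B)/a$ and $\nu(r_0>a)=1/a$; see Dombry et al.\ (2018) and Kulik and Soulier (2020, Chapter 5).

Write $r_{<t}=(r_j)_{j<t}$. On the set $\{r_{<0}\ne0\}$ the distribution of the past under $\nu$ is $\sigma$-finite, so $r_0$ has a conditional probability distribution $N(r_{<0},\cdot)$. This is the limiting forecast distribution after an extreme past.

\begin{definition}[Critical index]
A number $p>0$ is \textit{admissible} for $\nu$ if the distribution of $r_0^{1/p}$ under $N(r_{<0},\cdot)$ lies in $\cS$ for almost every non-zero past. The \textit{critical index} $\alpha(\nu)\in[0,\infty]$ is the supremum of the admissible numbers, and is zero if there are none.
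\end{definition}

If $w$ is the quantile function of $N(r_{<0},\cdot)$, the condition says that $w/q^p$ is non-decreasing. Hence $p>0$ is admissible exactly when $p\le\alpha(\nu)$.

\begin{theorem}\label{thm:main}
Let $\nu$ be the tail measure of a stationary copula process.
\begin{enumerate}
\item If $\alpha(\nu)<\infty$, then every $G$-volatility process whose copula process has tail measure $\nu$ has unbounded support and satisfies
\[
\liminf_{x\to\infty}\frac{\bar F(xy)}{\bar F(x)}\ge y^{-\alpha(\nu)},\qquad y>1.
\]
\item Let $0<p<p_G$. There is a $G$-volatility process with tail index $p$ whose copula process has tail measure $\nu$ if and only if $p\le\alpha(\nu)$.
\item Let $0<p<p_G$. There is a multiplicative process with these two properties if and only if the distribution of $r_0^{1/p}$ under $N(r_{<0},\cdot)$ lies in $\cM$ for almost every non-zero past. It can then be chosen as $Y_t=\sigma_t\eps_t$, with $\eps_t\sim G$ independent of $(\sigma_t,Y_{t-1},Y_{t-2},\ldots)$.
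\end{enumerate}
\end{theorem}

Without a condition on the forecasts, any tail measure can be combined with any continuous margin. Every tail measure is realized by a max-stable process, which takes the pointwise maximum of a Poisson collection of trajectories (Dombry et al., 2018). Our construction uses the same collection, but a maximum need not preserve the shape of the forecasts. We therefore follow, at each time, the trajectory with the largest \textit{predicted} value. This choice preserves the shape and leaves the tail measure unchanged.

A single tail copula already bounds the critical index. If $p$ is admissible, the distribution of $(r_0/r_{-k})^{1/p}$ under $\nu(\cdot\mid r_{-k}>1)$ lies in $\cS$; see Section~\ref{proof:szego}. For a Gumbel or Joe copula with parameter $\theta>1$ at lag $k$, the ratio $r_0/r_{-k}$ has cdf $(1+x^{-\theta})^{1/\theta-1}$, which behaves like $x^{\theta-1}$ near zero. With $G$ uniform, this gives $\alpha(\nu)\le1/(\theta-1)$. For a H\"usler--Reiss copula the ratio is lognormal and $\alpha(\nu)=0$, so forecasts unimodal about $\mu$ require a slowly varying $\bar F$.

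\subsection{A prediction bound}\label{sec:szego}

Define
\[
\gamma(k)=\nu\big(\sqrt{r_0r_k}>1\big)=\lim_{u\downarrow0}u^{-1}\,\P\big((1-V_0)(1-V_k)<u^2\big).
\]
This is the tail pairwise dependence function of $(\sqrt{R_t})$, which Mhatre and Cooley (2023) use for linear prediction of extremes. It is positive semidefinite with $\gamma(0)=1$, and $\gamma(k)>0$ exactly when $\lambda_k>0$. Its one-step prediction error is
\[
\varsigma^2=\inf\Big\{\sum_{i,j=0}^m a_ia_j\gamma(i-j):\ m\ge1,\ a_0=1\Big\}.
\]
By the Kolmogorov--Szeg\H{o} formula, $\varsigma^2$ is the geometric mean of $2\pi$ times the spectral density of $\gamma$. We have $\varsigma<1$ exactly when some $\lambda_k$ is positive.

\begin{theorem}\label{thm:szego}
\begin{enumerate}
\item If a tail measure $\nu$ has $\lambda_k>0$ for some $k\ge1$, then $\alpha(\nu)<p_G$ and
\begin{equation}\label{eq:szego}
\rho(\alpha(\nu))\ge1-\varsigma^2 .
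\end{equation}
\item Let $0\le b<a<1$ and let $p$ solve $\rho(p)=(a-b)^2/(1-2ab+b^2)$. The stationary power GARCH(1,1) process
\[
Y_t=\sigma_t\eps_t,\qquad \sigma_t^{p/2}=1+\frac{a-b}{m_{p/2}}\,Y_{t-1}^{p/2}+b\,\sigma_{t-1}^{p/2},
\]
with iid $\eps_t\sim G$, has tail index $p=\alpha(\nu)$ and gives equality in~\eqref{eq:szego}. Its function $\gamma$ is the ARMA(1,1) autocorrelation function with AR parameter $a$ and MA parameter $-b$.
\end{enumerate}
\end{theorem}

For uniform $G$ we have $1-\rho(p)=p^2/(p+2)^2$, which gives the second bound in~\eqref{eq:headline}. In part (2), the equation $\rho(p)=1-\varsigma^2$ is Kesten's equation for the tail index. For these models it is therefore the equality case of a bound that involves no recursion. The classical GARCH(1,1) process with tail index 4 is one of them.

\section{Conclusion}\label{sec:conclusion}

Margins and serial copulas can be chosen separately, but the choice has consequences for the forecast distributions. If these are rescaled copies of a continuous innovation distribution, or have densities unimodal about a fixed point, then serial tail dependence forces a tail at least as heavy as a power law. Under~\eqref{eq:G} we have found the exact restrictions, and ARCH and power GARCH processes lie on their boundary.

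For copula modelling this has two implications. A v-transform model that gives absolute returns a Weibull margin and a tail-dependent D-vine, as is possible in the framework of Bladt and McNeil (2022), cannot be reproduced by any model~\eqref{eq:model} with continuous innovations. The price of this extra flexibility is that its forecasts cannot all be unimodal about the change point.

Some questions remain. We have not treated forecast densities whose mode moves with the past. The processes constructed for Theorem~\ref{thm:main} use latent variables, and we do not know whether the same tail measures can always be obtained from observation-driven models.

\appendix
\numberwithin{equation}{section}
\section{Proofs}\label{sec:proofs}

We use two standard results for the examples.

\textit{Kesten--Goldie theorem} (Goldie, 1991). Let $(A_t,B_t)$ be iid positive pairs with finite moments of some order above $p$, where $A_t$ has a density and $\E A_t^p=1$. Then $S_t=A_tS_{t-1}+B_t$ has a stationary causal solution, and $\P(S_t>x)\sim cx^{-p}$ with $c>0$.

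\textit{Breiman's lemma} (Basrak et al., 2002, Proposition A.1). Let $\P(S>x)\sim cx^{-p}$ and let $W$ be an independent positive random vector with a finite moment of order above $p$. Then $SW$ is regularly varying, and $x^p\P(f(SW)>x)\to c\,\E f(W)^p$ for continuous $f\ge0$ that are homogeneous of degree one.

\subsection{Proof of Proposition~\ref{prop:clayton}}

The forecast distribution of $X_t$ is symmetric, so it is unimodal exactly when the forecast cdf of $Y_t$ is concave on $[0,\infty)$. With $h=\bar F^{-\theta}-1$ and $a=(1-V_{t-1})^\theta$, this cdf is $H_a=1-(1+ah)^{-1-1/\theta}$. It is an increasing concave function of $h$, so concavity of $h$ is sufficient.

Conversely, suppose that $H_a$ is concave for almost every $a\in(0,1)$. As $a\to0$ we have $H_a/(a(1+1/\theta))\to h$ pointwise in $[0,\infty]$. Since $H_a(x)/x$ is non-increasing, so is $h(x)/x$. As $h$ is finite near zero, it is finite everywhere and hence concave. Finally $h(x)\le h(1)x$ for $x\ge1$, which gives the tail bound.

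\subsection{Proof of Lemma~\ref{lem:class}}

\begin{enumerate}
\item Put $\psi=q\circ H$. Then $H\in\cS$ means that $\psi(xy)\le y\psi(x)$ for $y\ge1$. Since $G(q(u))=u$ and $q(G(z))\le z$, this is equivalent to $H(xy)\le G(y\psi(x))$, which is (a). The function $h=H^{-1}\circ G$ on $(0,\omega)$ satisfies $h(z)\le x\iff z\le\psi(x)$. The inequality for $\psi$ is therefore also equivalent to $h(z/y)\le h(z)/y$ for all $z$ and $y\ge1$, which is (b).

\item $D_y$ is continuous and non-decreasing on $[0,1]$, with derivative $g(z+\ln y)/g(z)$ at $u$, where $z=\ln q(1-u)$. By log-concavity this ratio is non-increasing in $z$, so $D_y$ is convex. Jensen's inequality shows that (a) is preserved by mixing. It is clearly preserved by rescaling. It passes to a weak limit at continuity points, and then everywhere by right continuity. The class $\cS$ contains the distribution of $\sigma\eps$ for every constant $\sigma\ge0$, and hence contains $\cM$.

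Closure of $\cM$ under rescaling and mixing is immediate. If $\sigma_n\eps$ converges in distribution, then $(\sigma_n)$ is tight, and any limit point represents the limit as a member of $\cM$.

\item Write $(H^{-1})^{p/2}=ab$, where $a=q^{p/2}$ and $b$ is non-decreasing. Since $b$ is bounded away from zero near one, $m_p<\infty$. If $p_G<\infty$, the concave function $\ln g$ has limiting slope $-p_G$. Then $e^{p_Gz}g(z)$ is non-decreasing and $m_{p_G}=\infty$. Hence $p<p_G$. Chebyshev's association inequality for the measure $a(u)\,\rd u$, followed by the Cauchy--Schwarz inequality, gives
\[
m_p\,\E Y^{p/2}=\int a^2\int ab\le\int a\int a^2b\le m_{p/2}\sqrt{m_p\,\E Y^p}.
\]
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:margin}}

Write $Q=F^{-1}$, so that $H_0=C\circ F$ and $H_0^{-1}=Q\circ C^{-1}$. Let $\varphi=q\circ C$ and $J=\{v:0<C(v)<1\}$. Since $(\ln q)'=1/I$, the function $\ln\varphi$ is locally absolutely continuous on the interval $J$, with derivative $c/I(C)$.

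\begin{enumerate}
\item If $H_0\in\cS$, substituting $x=Q(v)$ shows that $\varphi/Q$ is non-increasing. Thus, almost surely, $c/I(C)\le(\ln Q)'$ almost everywhere. By Fubini's theorem $\kappa\le(\ln Q)'$ almost everywhere. Since $\ln Q$ is increasing, integration gives~\eqref{eq:margin}.

Conversely, Fubini's theorem shows that almost surely $c/I(C)\le\kappa$ almost everywhere. Under~\eqref{eq:margin}, $Q/\varphi$ is therefore non-decreasing on $J$. For $0<u<1$ the point $v=C^{-1}(u)$ lies in $J$ and $H_0^{-1}(u)/q(u)=Q(v)/\varphi(v)$. Lemma~\ref{lem:class}(1) gives $H_0\in\cS$.

\item Here $H_0=G(\cdot/\sigma_0)$ has a positive density on $(0,\sigma_0\omega)$. The mixture $F$ has a positive density on $(0,\omega\operatorname{ess\,sup}\sigma_0)$, so $H_0$ is absolutely continuous with respect to $F$ and $c$ exists. The interval $J$ has left endpoint zero, and $\varphi=Q/\sigma_0$ on $J$. Every $v\in(0,1)$ belongs to $J$ with positive probability, because $\E C(v)=v<1$. It follows that $\ln Q$ is locally absolutely continuous on $(0,1)$ and that $\kappa=(\ln Q)'$ almost everywhere.
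\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:general}}

Let $G$ be the cdf of $|Z_0|$ and take $0<\lambda<\lambda_k$. There is an $x_0>0$ with $\bar F(x_0)>0$ such that $\P(Y_{-k}>x,Y_0>x)\ge\lambda\bar F(x)$ for all $x\ge x_0$. By continuity, we can choose $z>0$ with $\bar G(z)=\lambda/2$ and $y>1$ with $\bar G(yz)>0$. If $Y_0>x$, then $|Z_0|>z$ or $\sigma_0>x/z$. Hence
\[
\lambda\bar F(x)\le\tfrac\lambda2\bar F(x)+\P(\sigma_0>x/z),
\]
and so $\bar F(xy)\ge\P(\sigma_0>x/z)\bar G(yz)\ge\frac\lambda2\bar G(yz)\bar F(x)$ for $x\ge x_0$. Iteration along $x_0y^n$ and monotonicity complete the proof.

\subsection{Proof of Lemma~\ref{lem:functions}}

Continuity follows from dominated convergence, and the values at zero are clear. Strict convexity of $p\mapsto\ln m_p$ shows that $\rho$ is strictly decreasing. The same holds for $\Lambda(p)=\int_0^1\bar G((m_pt)^{1/p})\,\rd t$, because $m_p^{1/p}$ is strictly increasing and less than $\omega$.

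If $p_G<\infty$, then $m_p\to m_{p_G}=\infty$ as $p\uparrow p_G$ while $m_{p/2}$ stays bounded, so $\rho(p)\to0$. If $p_G=\infty$, the Cauchy--Schwarz inequality gives $\sqrt{\rho(p)}\le\sqrt{x^p/m_p}+\sqrt{\bar G(x)}$ for $0<x<\omega$. We let $p\to\infty$ and then $x\uparrow\omega$. Finally $\Lambda\le\sqrt\rho$, since $\min(1,x)\le\sqrt x$.

\subsection{Proof of Theorem~\ref{thm:lambda}}

\textit{Part (1).} Put $z_0=m_\alpha^{1/\alpha}$ and $\tau=\bar G(z_0)$. Then $0<\tau<\Lambda(\alpha)=\lambda$. Define
\[
K(z)=(\bar G(z)-\tau)_+-(\lambda-\tau)\bar G(z),\qquad L(z)=z^{-\alpha}\int_0^zK(t)\,\alpha t^{\alpha-1}\rd t .
\]
The choice of $\alpha$ gives
\[
\int_0^\infty K(t)\,\alpha t^{\alpha-1}\rd t=\E\min(\eps^\alpha,m_\alpha)-\tau m_\alpha-(\lambda-\tau)m_\alpha=0,
\]
and therefore
\begin{equation}\label{eq:L}
L(z)=(\lambda-\tau)\int_1^\infty\bar G(zy)\,\alpha y^{\alpha-1}\rd y,\qquad z\ge z_0 .
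\end{equation}
On $[z_0,\infty)$ we have $L\ge0\ge K$. On $(0,z_0]$ the function $K$ is decreasing and $L$ is an average of its earlier values, so again $L\ge K$. Thus $zL'(z)=\alpha(K(z)-L(z))\le0$. It follows that $L$ is non-increasing and $K_+\le L\le1$. Also $L(z_0)>0$.

We next compare $L$ with $\bar G$. Writing $K_-=\max(-K,0)$, we claim that
\begin{equation}\label{eq:compare}
\tau L\le\bar G\le\frac{L}{L(z_0)}+\frac{K_-}{\lambda-\tau}.
\end{equation}
For $z\le z_0$ this follows from $\tau\le\bar G(z)\le1$ and $L(z_0)\le L(z)\le1$. For $z\ge z_0$ the last term equals $\bar G(z)$, which gives the right-hand inequality. Since $D_y$ is convex with $D_y(0)=0$, the ratio $\bar G(zy)/\bar G(z)$ is non-increasing in $z<\omega$. By~\eqref{eq:L}, $L/\bar G\le L(z_0)/\tau\le1/\tau$ on $[z_0,\omega)$. Both functions vanish for $z\ge\omega$, so~\eqref{eq:compare} is proved.

Let $\psi=q\circ H_0$, so that $\bar G(\psi(x))=\bar H_0(x)$ has expectation $\bar F(x)$. Almost surely $H_0(0)=0$, so $\psi$ is finite near zero, and it is positive for large $x$. Since $\psi$ is non-decreasing and $\psi(x)/x$ is non-increasing, $\psi$ is positive, finite and locally Lipschitz on $(0,\infty)$, with $0\le x\psi'(x)\le\psi(x)$ almost everywhere. As $L'\le0$,
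\begin{equation}\label{eq:monotone}
\frac{\rd}{\rd x}\Big(x^\alpha L(\psi(x))\Big)\ge x^{\alpha-1}\big(\alpha L(\psi)+\psi L'(\psi)\big)=\alpha x^{\alpha-1}K(\psi(x)).
\end{equation}
For $x\ge x_0$, the hypothesis and stationarity give
\[
\lambda\bar F(x)\le\E\big[\bar H_0(x);\,Y_{-k}>x\big]\le\tau\bar F(x)+\E(\bar H_0(x)-\tau)_+ ,
\]
that is, $\E K(\psi(x))\ge0$. Integrating~\eqref{eq:monotone} and taking expectations shows that $x^\alpha\E L(\psi(x))$ is non-decreasing on $[x_0,\infty)$.

Moreover $\E K_-(\psi(x))\le\E K_+(\psi(x))\le\E L(\psi(x))$ for $x\ge x_0$. Hence~\eqref{eq:compare} yields
\[
\tau\,\E L(\psi(x))\le\bar F(x)\le c_1\E L(\psi(x)),\qquad c_1=\frac1{L(z_0)}+\frac1{\lambda-\tau}.
\]
The assertion follows with $c=\tau/c_1$.

\textit{Part (2).} The Kesten--Goldie theorem with $A_t=m_p^{-1/p}\eps_t$ and $B_t=\eps_t$ gives the tail index. Given $Y_0>x$, the pair $(Y_0/x,Y_1/Y_0)$ converges in distribution to $(\Pi,A_1)$, where $\Pi$ is independent of $A_1$ and $\P(\Pi>y)=y^{-p}$ for $y\ge1$. Thus $\lambda_1=\P(\Pi A_1>1)=\Lambda(p)$. For every $p<\alpha$ we have $\Lambda(p)>\lambda$, so this process satisfies the hypothesis of part (1) for large $x_0$. No exponent below $\alpha$ is therefore valid.

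\subsection{Proof of Theorem~\ref{thm:eta}}

Put $\ell=-\ln\bar F$ and $h=1/\eta-1$. Since $\omega=\infty$ and $F\in\cS$, the function $\ell$ is finite. The distribution of $Y_k$ given $Y_0>x$ is a mixture of forecast distributions, so it lies in $\cS$. Hence
\[
\bar F(xy)\ge\bar F(x)\,D_y\big(\P(Y_k>x\mid Y_0>x)\big)\ge\bar F(x)\,D_y\big(e^{-(h+o(1))\ell(x)}\big).
\]
As $u\to0$ we have $\ln D_y(u)\sim y^\beta\ln u$, so $\limsup_{x\to\infty}\ell(xy)/\ell(x)\le1+hy^\beta$. For $y^\beta=(1-d)^{-1/d}$ the right-hand side equals $1/(1-d)=y^{\beta d}$. Iteration and monotonicity give $\ell(x)\le x^{\beta d+o(1)}$.

For the example, put $c'=c/d$ and $b=\beta d/(1-d)$. Let $\sigma$ be independent of $\eps$ with $\P(\sigma>s)=\exp(-(1-d)c's^b)$, and let $F$ be the cdf of $\sigma\eps$. The event $\{\sigma>x^{1-d},\eps>x^d\}$ shows that $\ell(x)\le(c'+o(1))x^{\beta d}$. The inequality $(\sigma\eps)^{\beta d}\le(1-d)\sigma^b+d\eps^\beta$ shows that $\E\exp(t(\sigma\eps)^{\beta d})<\infty$ for $t<c'$. With Markov's inequality, we obtain $\ell(x)\sim c'x^{\beta d}$.

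Define $s(x)=\big(\ell(x)/((1-d)c')\big)^{1/b}$. If $Y\sim F$, then $\ell(Y)$ is standard exponential and $s(Y)$ is distributed as $\sigma$. The chain $Y_t=s(Y_{t-1})\eps_t$ therefore has stationary distribution $F$. Since $s$ is increasing,
\[
-\ln\P(Y_1>x\mid Y_0>x)\le-\ln\bar G(x/s(x))\sim d(1-d)^{\beta/b}c'x^{\beta d}\sim h\,\ell(x),
\]
which is~\eqref{eq:eta}.

\subsection{Proof of Theorem~\ref{thm:main}}

\textit{Step 1: reduction to finitely many lags.} A \textit{box} is a set $B=\{r:r_{-j}\in I_j,\ 1\le j\le m\}$ with $\nu(B)>0$, where each $I_j$ has the form $[0,a]$, $(a,a']$ or $(a,\infty)$ with $a>0$, and at least one is not of the first form. Boxes have finite measure. Let $N_B$ be the distribution of $r_0$ under $\nu(\cdot\mid B)$. Since $\nu(r_t=a)=0$ for $a>0$, $N_B$ has no atoms in $(0,\infty)$, and~\eqref{eq:nu} gives
\begin{equation}\label{eq:box}
\P(R_0\le sa\mid R/s\in B)\to N_B([0,a]),\qquad a>0 .
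\end{equation}

Partition the pasts by cutting each of $r_{-1},\ldots,r_{-n}$ at the points $i2^{-n}$, $1\le i\le n2^n$. These partitions are nested and generate the $\sigma$-field of the past. For almost every non-zero past, the cell $B_n$ containing it is a box for large $n$. Martingale convergence, applied within each such box, shows that $N_{B_n}\to N(r_{<0},\cdot)$ weakly almost everywhere. By Lemma~\ref{lem:class}(2), the distribution of $r_0^{1/p}$ lies in $\cS$ under almost every $N(r_{<0},\cdot)$ if and only if it does so under every $N_B$. The same is true of $\cM$.

\textit{Step 2: proof of part (1).} For $s>1$ let $x(s)=\max\{x:\bar F(x)=1/s\}$, so that $\{R_0\le s\}=\{Y_0\le x(s)\}$. The function
\[
\Gamma(y)=\liminf_{s\to\infty}x(sy)/x(s),\qquad y\ge1,
\]
is non-decreasing and satisfies $\Gamma(yy')\ge\Gamma(y)\Gamma(y')$.

Fix $p>\alpha(\nu)$. By Step 1 there is a box $B$ such that, with $\varphi(a)=q(N_B([0,a]))$, the function $a^{-1/p}\varphi(a)$ fails to be non-increasing. This function is continuous with values in $[0,\infty]$. We can therefore find $a_0<a_1$ with $0<\varphi(a_0)<\varphi(a_1)<\infty$ and $\varphi(a_1)/\varphi(a_0)>(a_1/a_0)^{1/p}$.

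The event $\{R/s\in B\}$ belongs to $\cF_{-1}$, so the conditional cdf $H^{(s)}$ of $Y_0$ given this event lies in $\cS$. For $a_0\le a<a'\le a_1$, it follows from~\eqref{eq:box} that
\[
\frac{x(sa')}{x(sa)}\ge\frac{q\big(H^{(s)}(x(sa'))\big)}{q\big(H^{(s)}(x(sa))\big)}\longrightarrow\frac{\varphi(a')}{\varphi(a)} .
\]
Thus $\Gamma(a'/a)\ge\varphi(a')/\varphi(a)$.

Divide $[a_0,a_1]$ into $n$ intervals whose endpoints have ratio $y_n=(a_1/a_0)^{1/n}$. On at least one of them $\varphi$ grows by a factor exceeding $y_n^{1/p}$, so $\Gamma(y_n)\ge y_n^{1/p}$. Consequently
\[
\Gamma(y)\ge y_n^{\lfloor\ln y/\ln y_n\rfloor/p}\to y^{1/p},\qquad n\to\infty .
\]
In particular $x(s)\to\infty$. Now let $y>1$ and $z>y^p$. For large $x$ and $s=1/\bar F(x)$ we have $xy\le y\,x(s)\le x(sz)$, and hence $\bar F(xy)\ge\bar F(x)/z$. Letting $z\downarrow y^p$ and $p\downarrow\alpha(\nu)$ proves part (1).

\textit{Step 3: necessity in parts (2) and (3).} Necessity in part (2) follows from part (1). If the process is multiplicative with tail index $p$, then $x(sa)/x(s)\to a^{1/p}$. For any box $B$, the conditional distribution of $Y_0/x(s)$ given $R/s\in B$ lies in $\cM$. By~\eqref{eq:box} it converges to the distribution of $r_0^{1/p}$ under $N_B$. Lemma~\ref{lem:class}(2) and Step 1 give necessity in part (3).

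\textit{Step 4: attaching forecasts to trajectories.} Assume the condition in part (2) or part (3). Put $\xi=q^p$, so that $\int\xi=m_p<\infty$. Let $\mathcal W$ consist of the quantile functions $w\ge0$ for which $w/\xi$ is non-decreasing (part (2)) or constant (part (3)). We give it the topology of weak convergence and write $|w|=\int_0^1w$.

For almost every non-zero past $z$, there is a probability distribution $\pi(z,\rd w)$ on $\mathcal W$ such that $w(u)$ has distribution $N(z,\cdot)$ under $\pi(z,\rd w)\,\rd u$. In part (2) it is the point mass at the quantile function of $N(z,\cdot)$. In part (3) it is given by a mixing distribution. This can be selected measurably by the Jankov--von Neumann theorem, since the map from mixing distributions to mixtures is continuous.

The norm $\|r_{<0}\|=\sup_{j\ge1}2^{-j}r_{-j}$ satisfies $\nu(\|r_{<0}\|>a)\le1/a$. On $\{r_{<0}\neq0\}$, homogeneity therefore gives a polar decomposition of $\nu$ into $a^{-2}\rd a$ and a finite measure on $\{\|r_{<0}\|=1\}$. We choose $N$, $\pi$ and the conditional distributions in (a) below on this set and extend them by scaling.

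Given $r$, attach marks $(w_t,u_t)$, independently for different $t$, as follows.
\begin{enumerate}
\item[(a)] If $r_{<t}\ne0$, draw $(w_t,u_t)$ from $\pi(r_{<t},\rd w)\,\rd u$ conditioned on $w(u)=r_t$.
\item[(b)] If $r_{<t}=0$ and $r_t>0$, draw $u_t$ with density $\xi/m_p$ and put $w_t=\sigma\xi$, where $\sigma=r_t/\xi(u_t)$.
\item[(c)] If $r_{<t}=0$ and $r_t=0$, put $w_t=0$ and draw $u_t$ uniformly.
\end{enumerate}
The resulting $\sigma$-finite measure $\tilde\nu$ is shift-invariant. It is homogeneous under joint scaling of $r$ and $(w_t)$, and $r_t=w_t(u_t)$ almost everywhere. Let $\zeta_t=((w_j,u_j)_{j<t},w_t)$. We need two properties:
\begin{enumerate}
\item[(i)] on $\{|w_t|>0\}$, the image of $\tilde\nu$ under $(\zeta_t,u_t)$ is a product measure whose second factor is uniform;
\item[(ii)] $\tilde\nu(|w_t|>x)=1/x$ for $x>0$.
\end{enumerate}

Consider case (a). The earlier marks depend on $r$ only through $r_{<t}$. Given those marks and $r_{<t}$, the value $r_t$ therefore has distribution $N(r_{<t},\cdot)$, and $(w_t,u_t)$ has distribution $\pi(r_{<t},\rd w)\,\rd u$. This gives (i) on $\{r_{<t}\ne0\}$. In polar coordinates, the measure of $\{f>x\}$ is $1/x$ times the angular integral of $f$, for any $f\ge0$ that is homogeneous of degree one. The functions $|w_t|$ and $w_t(u_t)$ have the same angular integral, so $\{|w_t|>x\}$ and $\{r_t>x\}$ have equal measure within $\{r_{<t}\ne0\}$.

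In case (b), homogeneity shows that $r_t$ has intensity $c_0r^{-2}\rd r$ for some $c_0\in[0,1]$. A change of variables shows that $(\sigma,u_t)$ has intensity $c_0m_p^{-1}\sigma^{-2}\rd\sigma\,\rd u$, and the earlier marks are independent of this pair. Again (i) holds. Since $|w_t|=\sigma m_p$, the sets $\{|w_t|>x\}$ and $\{r_t>x\}$ both have measure $c_0/x$ within $\{r_{<t}=0\}$. Adding the two cases proves (i) and (ii).

\textit{Step 5: the process.} Take a Poisson process of marked trajectories with intensity $\tilde\nu$. By (ii), for each $t$ there is almost surely a unique trajectory that maximizes $|w_t|$, and the maximum is positive. Denote its values at time $t$ by $(r_t^*,w_t^*,u_t^*)$ and define the stationary process
\[
Y_t=T_t^{1/p},\qquad T_t=w_t^*(u_t^*)+\xi(u_t^*).
\]

Let $\mathcal G_t$ be generated by the values of $\zeta_t$ for all trajectories with $|w_j|>0$ for some $j\le t$. Then $w_t^*$ and $(Y_j)_{j<t}$ are $\mathcal G_t$-measurable. The trajectories with $|w_t|>0$ and those with $|w_t|=0$ form independent Poisson processes. By (i) and the marking theorem (Last and Penrose, 2018), $u_t^*$ is uniform and independent of $\mathcal G_t$.

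Given $\mathcal G_t$, the variable $Y_t$ thus has quantile function $(w_t^*+\xi)^{1/p}$. This function is strictly increasing, so $F$ is continuous. Its ratio to $q$ is non-decreasing, so $(Y_t)$ is a $G$-volatility process by Lemma~\ref{lem:class}. In part (3) the ratio is a $\mathcal G_t$-measurable number $\sigma_t$, and $Y_t=\sigma_tq(u_t^*)$ has the required form.

\textit{Step 6: its tail measure.} Let $M_t$ be the maximum of $r_t$ over all trajectories. The process $(M_t)$ is max-stable with exponent measure $\nu$, and so satisfies~\eqref{eq:nu} in place of $R$. By the Mecke formula (Last and Penrose, 2018), property (ii) and homogeneity,
\[
x\,\P(r_t^*>x)=x\int_{\{r_t>x\}}e^{-1/|w_t|}\,\rd\tilde\nu=\int_{\{r_t>1\}}e^{-1/(x|w_t|)}\,\rd\tilde\nu\longrightarrow1,
\]
because $|w_t|>0$ whenever $r_t>0$. Since $r_t^*\le M_t$ and $x\,\P(M_t>x)\to1$, we obtain $\P(r_t^*\le x<M_t)=o(1/x)$.

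The probability that two trajectories exceed $x$ at time $t$ is $O(x^{-2})$. Hence $\P(M_t-r_t^*>x)=o(1/x)$. Also $\P(\xi(u_t^*)>x)=o(1/x)$, as $m_p<\infty$. Therefore $\P(|T_t-M_t|>x)=o(1/x)$, and $(T_t)$ satisfies~\eqref{eq:nu} as well. In particular $\bar F(x)\sim x^{-p}$. Finally, $R_t=1/\bar F(T_t^{1/p})$ is a non-decreasing function of $T_t$ with $R_t/T_t\to1$ as $T_t\to\infty$. The copula process thus has tail measure $\nu$.

\subsection{Proof of Theorem~\ref{thm:szego}}\label{proof:szego}

\textit{Part (1).} Polar decomposition of $(r_{-m},\ldots,r_0)$ gives a finite angular measure $S$ such that $\nu(f>1)=\int f\,\rd S$ for all $f\ge0$ that are homogeneous of degree one. In particular $\int r_{-j}\,\rd S=1$ and $\int\sqrt{r_{-i}r_{-j}}\,\rd S=\gamma(i-j)$.

There is nothing to prove if $\alpha(\nu)=0$, so let $p>0$ be admissible. Since $\varsigma<1$, we may choose $m$ and coefficients $a_j$ for which
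\[
\Delta=\int\Big(\sqrt{r_0}-\sum_{j=1}^ma_j\sqrt{r_{-j}}\Big)^2\rd S<1 .
\]
Put $f=\big(\sum_{j=1}^ma_j\sqrt{r_{-j}}\big)_+^2$ and $\bar f=\int f\,\rd S$. Replacing the predictor by its positive part cannot increase the error, so
\begin{equation}\label{eq:error}
\Delta\ge1-2\int\sqrt{fr_0}\,\rd S+\bar f .
\end{equation}
In particular $\int\sqrt{fr_0}\,\rd S>0$ and $\bar f>0$.

Under $\nu(\cdot\mid f>1)$ the ratio $W=r_0/f$ is independent of $f$, and its distribution is induced by the probability measure $f\,\rd S/\bar f$. The event $\{1<f\le1+\delta\}$ depends only on the past and implies that the past is non-zero. Given this event, the distribution of $r_0^{1/p}=(fW)^{1/p}$ is a mixture of members of $\cS$. Letting $\delta\downarrow0$ shows that the distribution of $W^{1/p}$ lies in $\cS$. The same argument applies to $f=r_{-k}$, as was used after Theorem~\ref{thm:main}.

We have $0<\E W\le1/\bar f$. Lemma~\ref{lem:class}(3) gives $p<p_G$ and
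\[
\int\sqrt{fr_0}\,\rd S=\bar f\,\E\sqrt W\le\sqrt{\rho(p)\bar f}.
\]
Substituting in~\eqref{eq:error} and minimizing over $\bar f$ yields $\Delta\ge1-\rho(p)$. Hence $\rho(p)\ge1-\varsigma^2>0$ for every admissible $p$, and Lemma~\ref{lem:functions} completes the proof.

\textit{Part (2).} Write $\rho=\rho(p)$, $e_t=\eps_t^{p/2}/m_{p/2}$ and $A_t=(a-b)e_t+b$. Then $\E e_t=1$ and $\E e_t^2=1/\rho$. The process $S_t=\sigma_t^{p/2}$ satisfies $S_t=1+A_{t-1}S_{t-1}$, with
\[
\E A_t=a,\qquad \E A_t^2=a^2+(a-b)^2(1/\rho-1)=1 .
\]
Since $p<p_G$, the variables $e_t$ have a finite moment of order above two. The Kesten--Goldie theorem gives $\P(S_0>x)\sim cx^{-2}$.

The vector $(S_je_j)_{0\le j\le m}$ equals $S_0\,(A_0\cdots A_{j-1}e_j)_{0\le j\le m}$ plus a remainder with a finite moment of order above two. Since $Y_t^{p/2}=m_{p/2}S_te_t$, Breiman's lemma shows that the tail index is $p$, that the tail measure exists, and that for $k\ge1$
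\[
\gamma(k)=\frac{\E(e_0A_0\cdots A_{k-1}e_k)}{\E e_0^2}=(a-b+b\rho)\,a^{k-1}=\frac{(a-b)(1-ab)}{1-2ab+b^2}\,a^{k-1}.
\]
This is the stated ARMA(1,1) autocorrelation function. The corresponding unit-variance process is causal and invertible, with innovation variance $\varsigma^2=(1-a^2)/(1-2ab+b^2)=1-\rho$. Part (1) now gives $\alpha(\nu)\le p$, and Theorem~\ref{thm:main} gives $p\le\alpha(\nu)$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basrak, B., R.~A. Davis and T. Mikosch (2002). Regular variation of GARCH processes. \textit{Stochastic Processes and their Applications} 99, 95--115.

Bladt, M. and A.~J. McNeil (2022). Time series copula models using d-vines and v-transforms. \textit{Econometrics and Statistics} 24, 27--48.

Breidt, F.~J. and R.~A. Davis (1998). Extremes of stochastic volatility models. \textit{Annals of Applied Probability} 8, 664--675.

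Dharmadhikari, S. and K. Joag-Dev (1988). \textit{Unimodality, Convexity, and Applications}. Academic Press.

Dias, A., J. Han and A.~J. McNeil (2024). GARCH copulas, v-transforms and D-vines for stochastic volatility. arXiv:2408.07025.

Dombry, C., E. Hashorva and P. Soulier (2018). Tail measure and spectral tail process of regularly varying time series. \textit{Annals of Applied Probability} 28, 3884--3921.

Engelke, S., T. Opitz and J. Wadsworth (2019). Extremal dependence of random scale constructions. \textit{Extremes} 22, 623--666.

Goldie, C.~M. (1991). Implicit renewal theory and tails of solutions of random equations. \textit{Annals of Applied Probability} 1, 126--166.

Horowitz, J.~L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. \textit{Econometrica} 64, 103--137.

Hult, H. and F. Lindskog (2002). Multivariate extremes, aggregation and dependence in elliptical distributions. \textit{Advances in Applied Probability} 34, 587--608.

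Janssen, A. and H. Drees (2016). A stochastic volatility model with flexible extremal dependence structure. \textit{Bernoulli} 22, 1448--1490.

Kesten, H. (1973). Random difference equations and renewal theory for products of random matrices. \textit{Acta Mathematica} 131, 207--248.

Kulik, R. and P. Soulier (2020). \textit{Heavy-Tailed Time Series}. Springer.

Last, G. and M. Penrose (2018). \textit{Lectures on the Poisson Process}. Cambridge University Press.

Ledford, A.~W. and J.~A. Tawn (1996). Statistics for near independence in multivariate extreme values. \textit{Biometrika} 83, 169--187.

Lewis, T. and J.~W. Thompson (1981). Dispersive distributions, and the connection between dispersivity and strong unimodality. \textit{Journal of Applied Probability} 18, 76--90.

McNeil, A.~J. (2021). Modelling volatile time series with v-transforms and copulas. \textit{Risks} 9, 14. arXiv:2002.10135.

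Mhatre, N. and D. Cooley (2023). Transformed-linear innovations algorithm for modeling and forecasting of time series extremes. arXiv:2309.10061.

Mikosch, T. and M. Rezapour (2013). Stochastic volatility models with possible extremal clustering. \textit{Bernoulli} 19, 1688--1713.

Mikosch, T. and C. St\u{a}ric\u{a} (2000). Limit theory for the sample autocorrelations and extremes of a GARCH(1,1) process. \textit{Annals of Statistics} 28, 1427--1451.

Ridder, G. (1990). The non-parametric identification of generalized accelerated failure-time models. \textit{Review of Economic Studies} 57, 167--181.

Schmidt, R. (2002). Tail dependence for elliptically contoured distributions. \textit{Mathematical Methods of Operations Research} 55, 301--327.

Shaked, M. and J.~G. Shanthikumar (2007). \textit{Stochastic Orders}. Springer.

\endgroup
\end{document}
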